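# The Implication Problem for Functional Dependencies and Marginal Identities over Infinite Distributions Is $\Pi^1_1$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functional dependencies and marginal identities over probability distributions that need not have finite support. A functional dependency says that some variables are almost surely a function of others, and a marginal identity says that two tuples of variables have the same distribution. For unary marginal identities and finite supports, Hirvonen gave a complete axiomatization and a polynomial-time algorithm. We show that over countably supported distributions, implication is $\Pi^1_1$-complete already for unary functional dependencies and binary marginal identities. Over arbitrary distributions of real-valued variables, it is $\Pi^1_1$-complete once a single binary functional dependency is also allowed. Hence neither problem has an effective axiomatization. These arities are optimal. With unary marginal identities, both problems are in polynomial time. With unary functional dependencies, implication over arbitrary distributions is $\Sigma^0_1$-complete when the conclusion is a functional dependency and $\Pi^0_2$-complete when it is a marginal identity.

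## 1 Introduction

Two of the simplest things one can say about random variables are that one is a function of others and that two tuples are equal in distribution. In probabilistic team semantics, these statements are called *functional dependencies* (FDs) and *marginal identities* (MIs). They are the probabilistic counterparts of the functional and inclusion dependencies (INDs) of database theory.

The *implication problem* asks whether every distribution that satisfies a finite set $\Sigma$ of such statements also satisfies a further statement $\sigma$. We speak of *finite*, *discrete*, or *unrestricted* implication according to whether the distributions have finite support, have countable support, or are arbitrary.

Hirvonen [10] axiomatized finite implication for FDs, unary MIs, and unary marginal distribution equivalences, and showed that it is in polynomial time. She asked whether the axiomatization extends to nonunary atoms, and cautioned against guessing the answer from the relational case. There, implication for FDs and INDs is undecidable [3, 17]. It nevertheless has a complete proof system when infinite relations are admitted [17], because it is then an instance of first-order consequence. One might expect infinite distributions to help in the same way.

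We show that they have the opposite effect. Finite implication is co-recursively enumerable, whereas discrete and unrestricted implication are $\Pi^1_1$-complete and thus harder than true first-order arithmetic. This answers the axiomatization question negatively for both infinite semantics. We do not settle it for finite teams, where it was posed. Table 1 gives the complexity for every choice of arities.

| Atoms | Discrete implication | Unrestricted implication |
|---|---|---|
| FDs, unary MIs | in P, equal to finite implication | in P |
| unary FDs, MIs | $\Pi^1_1$-complete | $\Sigma^0_1$-complete for FD conclusions, $\Pi^0_2$-complete for MI conclusions |
| FDs, MIs | $\Pi^1_1$-complete | $\Pi^1_1$-complete |

*Table 1. All lower bounds hold with MIs of arity at most two. The last one uses unary FDs and a single binary FD.*

The results are organized as follows. Section 3 translates equations between measure-preserving maps into FDs and MIs. Section 4 proves both $\Pi^1_1$-completeness results by one reduction. Section 5 treats the unary subclasses. It also shows that, for unrestricted implication from unary FDs and MIs of any arity, Hirvonen's simulation of an MI by two INDs is correct for FD conclusions but not for MI conclusions.

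MIs alone were axiomatized by Hannula and Virtema [9]. The results of [10] build on those of [7] for unary INDs, and versions over semirings and monoids are studied in [8, 11]. The closest negative results concern conditional independence. Its implication problem is undecidable [12, 13], also over countable supports [13], and it is co-recursively enumerable over finite supports [1]. Li [14] interpreted true arithmetic in the first-order theory of independence, using negation and nested quantifiers over random variables. Our lower bounds need only an implication between atoms.

The correspondence between dependencies and equations comes from the relational theory [3, 6, 17]. We also use the coding of counters by prime exponents [4, 16], and the idea that unbounded guessing makes termination $\Pi^1_1$-hard [2]. Our reduction adds two ingredients. First, an infinite computation is spread over countably many finite probability spaces of geometrically decreasing weight, although MIs demand exact equality of probabilities. Second, each guess is obtained as a return time of a measure-preserving map.

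## 2 Preliminaries

Let $D$ be a finite set of variables and $A$ an uncountable standard Borel space of values. All such spaces are isomorphic, so we may take $A=\mathbb R$ or $A=\{0,1\}^{\mathbb N}$. A *probabilistic team* $\mathbb X$ is a Borel probability measure on the set $A^D$ of assignments. It is *finite* or *discrete* if it is concentrated on a finite or countable set, respectively. For tuples $\bar x,\bar y$ of variables, we define:

1. $\mathbb X\models{=}(\bar x,\bar y)$ iff there is a Borel function $f$ such that $s(\bar y)=f(s(\bar x))$ for almost every $s$.
2. $\mathbb X\models\bar x\approx\bar y$ iff $s(\bar x)$ and $s(\bar y)$ have the same law. Here $|\bar x|=|\bar y|$.

For finite teams this is the semantics of [10]. The *arity* of either atom is $|\bar x|$. We call atoms of arity at most one *unary* (UFD, UMI) and atoms of arity at most two *binary*. We may assume that the right-hand side of an FD is a single variable. Discrete and unrestricted implication are denoted by $\Sigma\models_{\rm d}\sigma$ and $\Sigma\models\sigma$.

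Completeness refers to computable many-one reductions. We use two standard facts [18].

- There is a uniformly computable sequence of trees $\mathcal T_e\subseteq\mathbb N^{<\mathbb N}$ such that $\{e\mid\mathcal T_e\text{ has no infinite branch}\}$ is $\Pi^1_1$-complete.
- If $W_e$ is the $e$th recursively enumerable set, then $\{e\mid W_e\text{ is infinite}\}$ is $\Pi^0_2$-complete.

**Lemma 2.1.** *Discrete and unrestricted implication for FDs+MIs are in $\Pi^1_1$.*

*Proof.* It suffices to code teams by sets of natural numbers so that being a code and satisfying an atom are arithmetical conditions. After renaming values, a discrete team is a function $\mathbb N^D\to[0,1]$ with sum one, and the claim is clear.

In general, take $A=\{0,1\}^{\mathbb N}$ and code a team by its values on the clopen sets. By compactness, every finitely additive probability on these sets defines a team. An MI can be checked on clopen sets. The atom ${=}(\bar x,\bar y)$ holds iff for every clopen $Q$ and every $n\ge1$ there is a clopen $Q'$ such that the events $s(\bar y)\in Q$ and $s(\bar x)\in Q'$ differ with probability less than $1/n$. ∎

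## 3 Simulating equations between maps with UFDs+MIs

**Definition 3.1.** A *diagram* consists of finitely many sorts, arrows between sorts, and equations between paths with the same source and target. A *model* assigns a standard probability space to each sort and a measure-preserving Borel map to each arrow, so that the equations hold almost everywhere. The model is *finite* or *discrete* if all its spaces are.

We write $fg$ for $f\circ g$ and $1$ for an empty path. Equality of maps always means equality almost everywhere. Since all maps preserve measure, equalities may be composed with maps on either side.

**Lemma 3.2.** *Given a diagram $\Delta$ and finitely many paths, one can compute a set $\Sigma_\Delta$ of UFDs and binary MIs, with a variable $x_\pi$ for each given path $\pi$, such that the following holds. Every model of $\Delta$ yields a team satisfying $\Sigma_\Delta$, and every such team yields a model of $\Delta$. Both translations preserve finiteness and discreteness. In both, paths with a common source have the same joint law as their variables.*

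*Proof.* Let $\Pi$ be a finite set that contains the given paths, all empty paths, all arrows, and both sides of each equation, and such that $f\pi\in\Pi$ implies $\pi\in\Pi$ for every arrow $f$. Take a variable for each path in $\Pi$, and write $x_X$ for that of the empty path at $X$. The set $\Sigma_\Delta$ consists of:

1. ${=}(x_X,x_f)$ and $x_f\approx x_Y$, for each arrow $f\colon X\to Y$;
2. $x_\pi x_{f\pi}\approx x_Xx_f$, for each arrow $f\colon X\to Y$ and nonempty $\pi$ with $f\pi\in\Pi$;
3. $x_Xx_\pi\approx x_Xx_\rho$, for each equation $\pi=\rho$ with source $X$.

Given a model, embed its spaces in $A$, choose independent random points $x_X$ in them, and put $x_\pi=\pi(x_X)$. All the atoms hold.

Given a team, let $X$ be $A$ with the law of $x_X$, and let $f$ be the function witnessing the FD in (1). It preserves measure by the MI in (1). By (2), the pair $(x_\pi,x_{f\pi})$ lies almost surely on the graph of $f$. Induction gives $x_\pi=\pi(x_X)$, where $X$ is the source of $\pi$. The equations then follow from (3). ∎

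An equation $\pi=1$ is equivalent to $\pi\pi=\pi$. We can therefore avoid empty sides of equations, and then no tuple in $\Sigma_\Delta$ repeats a variable.

A *system* $(X;g_1,\dots,g_n;t)$ consists of paths $g_a\colon X\to X$ and a path $t\colon X\to B$, called its *readout*. For a word $w=a_1\dots a_k$ over $\{1,\dots,n\}$, let $g_w=g_{a_1}\cdots g_{a_k}$. In a model, the *process* of the system is the family of random variables $(tg_w)_w$. For two systems with the same $n$ and $B$, we write $S\sim S'$ if their processes have the same law.

**Lemma 3.3.** *A requirement $(X;g_1,\dots,g_n;t)\sim(X';g'_1,\dots,g'_n;t')$ can be imposed by extending the diagram. It holds in every model of the extension. Every model satisfying it extends to such a model, which is finite or discrete if the original one is.*

*Proof.* Add a sort $Y$ and arrows $h_a\colon Y\to Y$, $r\colon Y\to B$, $q\colon X\to Y$, and $q'\colon X'\to Y$, with the equations
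$$qg_a=h_aq,\qquad q'g'_a=h_aq',\qquad rq=t,\qquad rq'=t'.$$
Then both processes have the law of $(rh_w)_w$.

Conversely, let $Y$ be the space of families $(y_w)_w$ of elements of $B$, equipped with the common law. Let $q$ and $q'$ be the two processes, put $h_a(y)_w=y_{wa}$, and let $r$ read the coordinate of the empty word. ∎

**Lemma 3.4.** *If $T$ is a measure-preserving map of a discrete probability space to itself, then every point of positive mass is periodic under $T$.*

*Proof.* Discard the points of mass zero. For $\varepsilon>0$, the finite set $Q$ of points of mass at least $\varepsilon$ satisfies $Q\subseteq T^{-1}Q$. The two sets have equal measure, so they are equal. As every point has a preimage, $T$ maps $Q$ onto $Q$ and hence permutes it. ∎

The next example separates finite from discrete implication and shows the mechanism of our reduction.

**Example 3.5.** Take arrows $T,P\colon X\to X$, commuting arrows $U,V\colon Z\to Z$, and readouts $t,t'$. Require
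$$(Z;U;t')\sim(Z;V;t')\sim(Z;U^2V^2;t')\sim(X;T;t),\qquad (X;T^2,P;t)\sim(X;T^2,1;t).$$
In a finite model, there is a least $n\ge1$ with $tT^n=t$, and then $t'U^nV^n=t'$. If $n$ were even, this would give $tT^{n/2}=t$. So $n+1$ is even, and $tTP=tT^{n+1}P=tT^{n+1}=tT$.

For a discrete model with $tTP\neq tT$, choose $k\ge0$ with probability $2^{-k-1}$, and then choose $\omega\in\{0,1\}^{\mathbb Z/2^k}$ uniformly. Let $T$ be the shift and $t=\omega(0)$. Let $P$ flip the bits in odd positions if $k\geq1$ and do nothing otherwise. The space $Z$ is $X$ conditioned on $k\ge1$, together with a fair coin that decides whether $(U,V)$ acts as $(T,1)$ or as $(1,T)$.

## 4 Complexity of the implication problem for FDs+MIs

### 4.1 Counter machines and affine rules

Our machines have finitely many counters, named by distinct primes, and instructions numbered from $1$. A run starts at instruction $1$ with all counters zero, and it halts by going to $0$. There are three kinds of instructions:

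- *Increment:* add one to counter $p$ and go to $\ell'$.
- *Test:* if counter $p$ is nonzero, subtract one and go to $\ell'$; otherwise go to $\ell''$.
- *Guess:* add an arbitrary natural number to counter $p$ and go to $\ell'$.

A *safe bound* is a nondecreasing function $F$ such that a run cannot halt if, for each $i$, its $i$th guess is at least $F(i)$.

**Lemma 4.1.** *From $e$ one can compute a machine $M_e$ with the following properties. If $\mathcal T_e$ has no infinite branch, then every run of $M_e$ halts. Otherwise $M_e$ has a safe bound.*

*Proof.* In round $i$, the machine guesses $n_i$. It halts unless $\mathcal T_e$ contains some $(b_1,\dots,b_i)$ with $b_k\le n_k$ for all $k\le i$. This finite search can be programmed with counters [16]. By König's lemma, an infinite run gives an infinite branch. If $(b_i)_i$ is an infinite branch, then $F(i)=\max_{k\le i}b_k$ is a safe bound. ∎

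Fix a machine $M$. Its *states* are $0$, the instruction numbers, and a new state $\ell^*$ for each guess instruction $\ell$. We translate each instruction $\ell$ into rules on a state and two integers $r,u$. The counters are the exponents of their primes in $r$.

- An increment gives $(\ell;r,u)\to(\ell';pr,u)$.
- A test gives $(\ell;pr,u)\to(\ell';r,u)$, and $(\ell;pr+c,u)\to(\ell'';pr+c,u)$ for $0<c<p$.
- A guess gives
$$\begin{aligned}
&(\ell;r,2u+c)\to(\ell;r,u)\ \text{ for }c=0,1&&\text{(erasing)},\\
&(\ell;r,0)\to(\ell^*;r,0)&&\text{(opening)},\\
&(\ell^*;r,2u)\to(\ell^*;pr,u),\quad(\ell^*;r,2u+1)\to(\ell';r,u)&&\text{(reading)}.
\end{aligned}$$

Number the rules $1,\dots,J$. To record the history, give rule $j$ a third coordinate, which is $h$ on the left and $(J+1)h+j$ on the right. Rule $j$ then has the form
$$(\ell_j;\alpha_j(v))\to(\ell'_j;\beta_j(v)),\qquad v=(r,u,h),$$
where $\alpha_j,\beta_j\colon\mathbb Z^3\to\mathbb Z^3$ are affine maps with nonnegative coefficients. We write $\hat\alpha$ for the linear part of $\alpha$ and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ for the unit vectors.

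**Lemma 4.2.** *Suppose that sets $C_\ell\subseteq\mathbb N^3$, one for each state, satisfy the following conditions:*

1. *$\mathbf e_1\in C_1$ and $C_0=\emptyset$.*
2. *If $v\in\mathbb N^3$ and $\alpha_j(v)\in C_{\ell_j}$, then $\beta_j(v)\in C_{\ell'_j}$.*
3. *If $v\in C_\ell$, then $v+n\mathbf e_2\in C_\ell$ for some $n\ge1$.*

*Then $M$ has an infinite run.*

*Proof.* Call a configuration with instruction $\ell$ and counter values $c_p$ *represented* if $C_\ell$ contains a point with $r=\prod_pp^{c_p}$. By (1), the initial configuration is represented and no halting configuration is. It remains to show that every represented configuration has a represented successor.

For increments and tests this follows from (2). For a guess, apply the erasing rules until $u=0$, and then the opening rule. By (3), the set $C_{\ell^*}$ contains a point with the same $r$ and with $u=2^k(2u'+1)$ for some $k,u'\ge0$. The reading rules lead to a point of $C_{\ell'}$ with first coordinate $p^kr$. ∎

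**Lemma 4.3.** *Suppose that $M$ has a safe bound. Then for each word $\nu$ over $\{1,\dots,J\}$ there are a subgroup $\Lambda_\nu\le\mathbb Z^3$ of finite index and $\Lambda_\nu$-periodic sets $C_{\nu,\ell}\subseteq\mathbb Z^3$ such that:*

1. *$\mathbf e_1\in C_{\epsilon,1}$, where $\epsilon$ is the empty word, and $C_{\nu,0}=\emptyset$ for all $\nu$.*
2. *$\hat\beta_j^{-1}(\Lambda_{\nu j})=\hat\alpha_j^{-1}(\Lambda_\nu)$ and $\beta_j^{-1}(C_{\nu j,\ell'_j})=\alpha_j^{-1}(C_{\nu,\ell_j})$.*
3. *$\beta_j^{-1}(C_{\nu,\ell'_j})=\emptyset$ if $\nu$ does not end in $j$.*

*Proof.* Let $F$ be a safe bound and $N$ the product of the counter primes. Define
$$\begin{aligned}
\Lambda_\epsilon&=N\mathbb Z\times\mathbb Z\times(J+1)\mathbb Z,& C_{\epsilon,1}&=\mathbf e_1+\Lambda_\epsilon,\\
\Lambda_{\nu j}&=\hat\beta_j(\hat\alpha_j^{-1}(\Lambda_\nu))+K,& C_{\nu j,\ell'_j}&=\beta_j(\alpha_j^{-1}(C_{\nu,\ell_j}))+K,
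\end{aligned}$$
where $K=2^{F(|\nu|+1)}\mathbb Z\,\mathbf e_2$ if $j$ is an opening rule, and $K=\{0\}$ otherwise. All other sets are empty. Periodicity follows by induction.

If $j$ is not an opening rule, then $\hat\beta_j$ is injective, which gives both finite index and (2). If $j$ is an opening rule, then $\hat\alpha_j$ and $\hat\beta_j$ have the same kernel $\mathbb Z\mathbf e_2$. The image of $\hat\beta_j$ has finite index in the plane $u=0$ and meets $K$ trivially. Again we obtain finite index and (2).

Modulo $J+1$, the third coordinate of any point of $C_{\nu,\ell}$ is the last letter of $\nu$, or $0$ if $\nu=\epsilon$. That of $\beta_j(v)$ is $j$. This proves (3).

Every point of $C_{\nu,\ell}$ arises from a point of $C_{\epsilon,1}$ by applying the rules of $\nu$ in order, where $u$ is set to a multiple of $2^{F(k)}$ after an opening rule in position $k$. Initially $r\equiv1\pmod N$, and $r$ stays nonzero. Hence the exponents of the counter primes in $r$ follow a run of $M$.

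If the chosen multiple is zero, the starred state is never left. Otherwise the guess is the exponent of $2$ in that multiple, which is at least $F(k)$. The $i$th opening rule occurs in a position $k\ge i$, so the $i$th guess is at least $F(i)$. The run therefore cannot halt, which proves (1). ∎

### 4.2 The diagram of a machine

The diagram $\Delta_M$ has three parts.

**The main sort.** There are a sort $X$, pairwise commuting arrows $T_1,T_2,T_3\colon X\to X$, an arrow $P_\ell\colon X\to X$ for each state $\ell\ne0$, and an arrow $t\colon X\to B$. Put $P_0=1$, and $T^v=T_1^{v_1}T_2^{v_2}T_3^{v_3}$ for $v\in\mathbb N^3$. Each side $(\ell;\alpha)$ of a rule defines a system
$$S(\ell,\alpha)=\bigl(X;\ T^{\hat\alpha(\mathbf e_1)},T^{\hat\alpha(\mathbf e_2)},T^{\hat\alpha(\mathbf e_3)},P_\ell;\ tT^{\alpha(0)}\bigr).$$

**The rules.** Let $m=2J+1$. For each rule $j$ there is a sort $Z_j$ with its own arrows $t'\colon Z_j\to B$ and $g^i_a\colon Z_j\to Z_j$, where $1\le i\le m$ and $1\le a\le4$. Arrows with different upper indices are required to commute. Put $d_a=g^1_a\cdots g^m_a$. Using Lemma 3.3, we require
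$$(Z_j;g^i_1,\dots,g^i_4;t')\sim S(\ell'_j,\beta_j)\quad\text{for all }i,\tag{R1}$$
$$(Z_j;d_1,\dots,d_4;t')\sim S(\ell_j,\alpha_j).\tag{R2}$$

**The recurrence sort.** There is a sort $Z_0$ with commuting arrows $U,V\colon Z_0\to Z_0$, an arrow $f_0\colon Z_0\to X$, and arrows $f_1,f_2$ from $Z_0$ to two new sorts. The equations are
$$f_0U=f_0V=T_2f_0,\qquad f_1U=f_1,\qquad f_2V=f_2.$$

Let $\delta$ be the binary FD ${=}(x_{f_1}x_{f_2},x_{f_0})$. It says that $f_0$ is a function of $f_1$ and $f_2$. It is not part of $\Delta_M$ and is needed only for unrestricted implication. Functions invariant in different directions are familiar from the ergodic theory of commuting maps [5]. Here they force $T_2$ to have entropy zero.

**Lemma 4.4.** *In a model of $\Delta_M$ that satisfies $\delta$, every Borel function $\xi\colon X\to\{0,1\}$ is almost everywhere a function of $(\xi T_2^n)_{n\ge1}$.*

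*Proof.* Let $H$ denote Shannon entropy and put $\eta=H(\xi\mid\xi T_2,\xi T_2^2,\dots)$. We must show that $\eta=0$.

Fix $\varepsilon>0$. By $\delta$ and martingale convergence, there are finite-valued functions $y$ of $f_1$ and $z$ of $f_2$ with $H(\xi f_0\mid y,z)\le\varepsilon$. Composing with $U^aV^b$ gives
$$H(\xi T_2^{a+b}f_0\mid yV^b,\ zU^a)\le\varepsilon.$$
Let $a$ range over $0,1,\dots,n-1$ and $b$ over $0,n,\dots,(n-1)n$. Then $a+b$ ranges over $0,\dots,n^2-1$, so
$$n^2\eta\le H(\xi,\xi T_2,\dots,\xi T_2^{n^2-1})\le n\bigl(H(y)+H(z)\bigr)+n^2\varepsilon.$$
The first inequality follows from the chain rule and stationarity. Letting $n\to\infty$ gives $\eta\le\varepsilon$. ∎

**Lemma 4.5.** *Suppose that every run of $M$ halts. Then $tT_1P_1=tT_1$ in every model of $\Delta_M$ that is discrete or satisfies $\delta$.*

*Proof.* Suppose not, and define
$$C_\ell=\{v\in\mathbb N^3\mid tT^vP_\ell\text{ and }tT^v\text{ differ on a set of positive measure}\}.$$
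We obtain a contradiction by checking the conditions of Lemma 4.2. Condition (1) holds by our supposition and because $P_0=1$.

For (2), let $w$ be the word $1^{v_1}2^{v_2}3^{v_3}$. In the process of $S(\ell,\alpha)$, the words $w$ and $w4$ index $tT^{\alpha(v)}$ and $tT^{\alpha(v)}P_\ell$. Suppose that $\beta_j(v)\notin C_{\ell'_j}$. By (R1), we have $t'g^i_{w4}=t'g^i_w$ for every $i$. The $m$ factors of $d_{w4}=g^1_{w4}\cdots g^m_{w4}$ commute. In $t'd_{w4}$ we can therefore move each factor in turn next to $t'$ and replace it by $g^i_w$. Thus $t'd_{w4}=t'd_w$, and (R2) gives $\alpha_j(v)\notin C_{\ell_j}$.

For (3), first suppose that the model is discrete. If $v\in C_\ell$, then $tT^vP_\ell(x)\ne tT^v(x)$ at some point $x$ of positive mass. By Lemma 3.4, some $T_2^n$ with $n\ge1$ fixes both $x$ and $P_\ell(x)$. Hence $v+n\mathbf e_2\in C_\ell$.

Now suppose that $\delta$ holds and that $v+n\mathbf e_2\notin C_\ell$ for all $n\ge1$. Let $\xi$ be the indicator of the event $tT^v\in Q$, where $Q\subseteq B$ is Borel. Then $\xi T_2^nP_\ell=\xi T_2^n$ for all $n\ge1$. By Lemma 4.4, we can write $\xi=\Phi((\xi T_2^n)_{n\geq1})$. Composing with $P_\ell$ gives $\xi P_\ell=\xi$. Since countably many sets $Q$ separate the points of $B$, it follows that $v\notin C_\ell$. ∎

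The countermodel is built from the following spaces. Let $E$ be a finite set, and give $\{0,1\}^E$ the uniform measure. A permutation $\gamma$ of $E$, written on the right, acts by $(\gamma\omega)(i)=\omega(i\cdot\gamma)$. A base point $o\in E$ gives the readout $t(\omega)=\omega(o)$, and
$$t\gamma_1\cdots\gamma_k(\omega)=\omega(o\cdot\gamma_1\cdots\gamma_k).$$
The *pattern* of such a system is the equivalence relation that identifies two words when they move $o$ to the same point. The process consists of fair bits that are equal within a class and independent between classes. Its law therefore depends only on the pattern. By a *mixture* we mean a weighted disjoint union of countably many such spaces. Mixtures are discrete.

**Lemma 4.6.** *Suppose that $M$ has a safe bound. Then $\Delta_M$ has a discrete model that satisfies $\delta$ and in which $tT_1P_1$ is not a function of $tT_1$.*

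*Proof.* Take $\Lambda_\nu$ and $C_{\nu,\ell}$ from Lemma 4.3. The weights $\mu(\nu)=(1-J/m)\,m^{-|\nu|}$ sum to one.

*The main sort.* Let $X$ be the $\mu$-mixture of the spaces over
$$E_\nu=(\mathbb Z^3/\Lambda_\nu)\times\{0,1\},$$
with base points $(0,0)$. The permutation $T_a$ adds $\mathbf e_a$ to the first coordinate. The permutation $P_\ell$ flips the second coordinate of $(v,b)$ exactly when $v\in C_{\nu,\ell}$. This is consistent with $P_0=1$, since $C_{\nu,0}=\emptyset$. The space $B$ is a fair bit.

On the component $\epsilon$, the maps $tT_1$ and $tT_1P_1$ read the distinct points $(\mathbf e_1,0)$ and $(\mathbf e_1,1)$. Hence the second is not a function of the first.

*The rules.* Consider $S(\ell,\alpha)$ on the component $\nu$. For a word $w$ over $\{1,2,3,4\}$, let $\#w\in\mathbb N^3$ count its letters $1,2,3$. The base point is $(\alpha(0),0)$, and $w$ moves it to $(\alpha(\#w),b)$. Here $b$ is the parity of the number of prefixes $w'4$ of $w$ with $\#w'\in\alpha^{-1}(C_{\nu,\ell})$. Thus the pattern depends only on $\hat\alpha^{-1}(\Lambda_\nu)$ and $\alpha^{-1}(C_{\nu,\ell})$.

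Fix $j$. Let $\lambda_\nu$ and $\lambda'_\nu$ be the laws of the processes of $S(\ell_j,\alpha_j)$ and $S(\ell'_j,\beta_j)$ on the component $\nu$. By Lemma 4.3(2), we have $\lambda'_{\nu j}=\lambda_\nu$. Let $\mu'$ be $\mu$ conditioned on the words that do not end in $j$, and put
$$\lambda=\sum_\nu\mu(\nu)\lambda_\nu,\qquad\lambda'=\sum_\kappa\mu'(\kappa)\lambda'_\kappa.$$
The process of $S(\ell_j,\alpha_j)$ has law $\lambda$. Since $\mu(\nu j)=\mu(\nu)/m$, the process of $S(\ell'_j,\beta_j)$ has law
$$\tfrac1m\lambda+\bigl(1-\tfrac1m\bigr)\lambda'.\tag{$*$}$$

To define $Z_j$, choose independently $k\in\{1,\dots,m\}$ uniformly, $\nu$ according to $\mu$, and $\kappa$ according to $\mu'$. The component $(k,\nu,\kappa)$ is the space over $E_\nu\times(\mathbb Z^3/\Lambda_\kappa)$ with base point $((\alpha_j(0),0),0)$. The permutations act as follows.

- The permutations $g^k_1,\dots,g^k_4$ act on the first factor as in $S(\ell_j,\alpha_j)$.
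- For $i\ne k$, we put $g^i_4=1$. For $a\le3$, the permutation $g^i_a$ adds $\pm\hat\beta_j(\mathbf e_a)$ to the second factor. The sign is $+$ for $J$ of the indices $i\neq k$ and $-$ for the other $J$.

Permutations with different upper indices commute. The translations of the second factor cancel in $d_a$, so (R2) holds.

For (R1), fix $i$. With probability $1/m$ we have $k=i$, and the process has law $\lambda_\nu$. Otherwise the pattern identifies $w$ and $w'$ exactly when $\#w-\#w'\in\hat\beta_j^{-1}(\Lambda_\kappa)$. By Lemma 4.3(3), this is the pattern of $S(\ell'_j,\beta_j)$ on $\kappa$, so the law is $\lambda'_\kappa$. The total law is $(*)$, as required.

*The recurrence sort.* Let $n_\nu$ be the order of $T_2$ on $E_\nu$. A random point of $Z_0$ is a triple $(x,a,b)$, where $x$ is a random point of $X$. If $x$ lies in the component $\nu$, then $a$ and $b$ are chosen independently and uniformly from $\{0,\dots,n_\nu-1\}$. The maps $U$ and $V$ add one to $a$ and $b$, respectively, modulo $n_\nu$. Put
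$$f_0=T_2^{a+b}(x),\qquad f_1=(x,b),\qquad f_2=a,$$
and give the two new sorts the laws of $f_1$ and $f_2$. The equations and $\delta$ hold. ∎

### 4.3 $\Pi^1_1$-completeness and non-existence of an axiomatization

**Theorem 4.7.**

1. *Discrete implication for FDs+MIs is $\Pi^1_1$-complete, already for UFDs and binary MIs.*
2. *Unrestricted implication for FDs+MIs is $\Pi^1_1$-complete, already for UFDs, binary MIs, and one binary FD. For these atoms, implication is $\Pi^1_1$-hard over every class of teams that contains the discrete ones.*

*In both cases, the conclusion may be required to be a UFD, or required to be a binary MI.*

*Proof.* The upper bounds are Lemma 2.1. Let $\Sigma_e$ be the set given by Lemma 3.2 for $\Delta_{M_e}$ and the paths $f_0$, $f_1$, $f_2$, $\pi=tT_1$, and $\rho=tT_1P_1$. Let $\sigma$ be either ${=}(x_\pi,x_\rho)$ or $x_Xx_\pi\approx x_Xx_\rho$. Both hold if $\pi=\rho$, and both fail if $\rho$ is not a function of $\pi$.

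If $\mathcal T_e$ has no infinite branch, Lemmas 4.1 and 4.5 give $\Sigma_e\models_{\rm d}\sigma$ and $\Sigma_e\cup\{\delta\}\models\sigma$. Otherwise, Lemmas 4.1 and 4.6 give a discrete team that satisfies $\Sigma_e\cup\{\delta\}$ and violates $\sigma$. ∎

**Corollary 4.8.** *Neither discrete nor unrestricted implication for FDs and binary MIs has a sound and complete proof system whose derivability relation is arithmetical.*

This excludes every recursively enumerable system of finitary rules, even one with infinite schemas such as the cycle rules of [10], or with rules that introduce new variables.

## 5 The unary subclasses

### 5.1 FDs+UMIs

**Theorem 5.1.** *For FDs+UMIs, discrete implication coincides with finite implication. Both discrete and unrestricted implication are in polynomial time.*

*Proof.* By [10], finite implication is in polynomial time, and it is axiomatized by Armstrong's axioms, the equivalence axioms for $\approx$, and the cycle rules. The cycle rules reverse every UFD on a cycle of UFDs and UMIs. They are the only rules whose soundness for discrete teams needs an argument.

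Put $c(x)=\sum_a\Pr(x=a)^2$. If $x\approx y$, then $c(x)=c(y)$. If ${=}(x,y)$, then $c(x)\le c(y)$, with equality only if ${=}(y,x)$. Around a cycle, all these inequalities are equalities. So the rules are sound, and discrete implication equals finite implication.

For unrestricted implication, partition the variables into the classes connected by the UMIs of $\Sigma$. Let $K$ be the least union of classes that is closed under the FDs of $\Sigma$. Given $\bar x$, let $K'$ be the closure under these FDs of $K$ and the variables of $\bar x$. In every team satisfying $\Sigma$, the variables in $K$ are constant and those in $K'$ are functions of $\bar x$.

Let $\xi$ be uniform on $[0,1)$. Give the variables in $K$ the value $0$, those in $K'\setminus K$ the value $2\xi\bmod1$, and all others the value $\xi$. Then add $2i$ to the variables of the $i$th class. This team satisfies $\Sigma$. It violates ${=}(\bar x,y)$ for every $y\notin K'$, and it violates every UMI between different classes. The classes, $K$, and $K'$ can be computed in polynomial time. ∎

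### 5.2 Simulating UFD+MI implication with UFD+IND implication

A relation $R$, that is, a set of assignments, satisfies the IND $\bar x\subseteq\bar y$ if its projections satisfy $R(\bar x)\subseteq R(\bar y)$. As in [10], let $\Sigma^*$ be obtained from $\Sigma$ by replacing each $\bar x\approx\bar y$ with $\bar x\subseteq\bar y$ and $\bar y\subseteq\bar x$.

**Theorem 5.2.** *Let $\Sigma$ be a finite set of UFDs and MIs, and let $\sigma$ be an FD. Then $\Sigma\models\sigma$ iff every finite or infinite relation that satisfies $\Sigma^*$ satisfies $\sigma$. This problem is $\Sigma^0_1$-complete, already for binary MIs and unary $\sigma$.*

*Proof.* Let $\sigma$ be ${=}(\bar x,y)$, and suppose that $\mathbb X$ satisfies $\Sigma$ but not $\sigma$. Take two random assignments of law $\mathbb X$ that agree on $\bar x$ and are conditionally independent given $\bar x$. They differ on $y$ with positive probability.

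For each random assignment $s$ constructed so far and each $\bar u\subseteq\bar v$ in $\Sigma^*$, draw a new assignment from the conditional law of $\mathbb X$ given $\bar v=s(\bar u)$. It again has law $\mathbb X$, because $\mathbb X\models\bar u\approx\bar v$. Iterating gives countably many assignments. Almost surely they all obey the same functions witnessing the FDs, and so they form a relation satisfying $\Sigma^*$. With positive probability, this relation violates $\sigma$.

Conversely, let a relation $R$ satisfy $\Sigma^*$ but not $\sigma$. For each FD $\varphi\in\Sigma$ of arity one, choose a total function $f_\varphi$ on the values of $R$ that witnesses it. For a word $w$ over these FDs and a variable $z$, let $[w,z]$ be the function $s\mapsto f_w(s(z))$ on $R$. Assign independent fair bits $\xi_{[w,z]}$ to the distinct nonconstant functions of this form, and assign $0$ to the constant ones. Give $z$ the random value $(\xi_{[w,z]})_w$.

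If $\varphi$ is ${=}(z,z')$, then $[w,z']=[w\varphi,z]$, so $\varphi$ holds in this team. FDs of arity zero hold as well. If $R(\bar u)=R(\bar v)$, then the families $[w,u_i]$ and $[w,v_i]$ have the same equalities and the same constant members. Hence $\bar u\approx\bar v$ holds. Finally, since $R$ violates $\sigma$, the function $[\epsilon,y]$ is nonconstant and differs from every $[w,x_i]$. Its bit is independent of $\bar x$, so the team violates $\sigma$.

Relational implication is first-order consequence, so the problem is in $\Sigma^0_1$. For hardness, take a finitely presented group $G$ with a $\Sigma^0_1$-complete word problem (Novikov and Boone; see [15]). The measure-preserving actions of $G$ with a readout $t$ are the models of a diagram. If $w=1$ in $G$, then $tw=t$ in every model. Otherwise, let $t$ read one coordinate of the shift on $\{0,1\}^G$ with the uniform product measure. Then $tw$ is a fair bit independent of $t$. Thus ${=}(x_t,x_{tw})$ is implied iff $w=1$. ∎

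### 5.3 Marginal identities as conclusions

**Theorem 5.3.** *Unrestricted implication of an MI from UFDs and MIs is $\Pi^0_2$-complete, already when all MIs are binary.*

*Proof.* For the upper bound, take $A=\{0,1\}^{\mathbb N}$ and consider a team satisfying $\Sigma$. Let $f_\varphi\colon A\to A$ witness the FDs $\varphi\in\Sigma$ of arity one. Replace every value $a$ by the family $(f_w(a))_w$. This injective Borel recoding preserves the truth and falsity of all atoms. It turns $f_\varphi$ into the fixed computable map $(a_w)_w\mapsto(a_{w\varphi})_w$.

It therefore suffices to consider teams on a fixed Cantor space in which these fixed maps witness the FDs. This requirement, the FDs of arity zero, and the MIs define an effectively closed subset of the effectively compact space of probability measures. The implication of $\bar x\approx\bar y$ fails iff, for some clopen $Q$ and some $n\geq1$, this set contains a measure with
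$$|\Pr(\bar x\in Q)-\Pr(\bar y\in Q)|\ge1/n.$$
For fixed $Q$ and $n$, this asserts that an effectively closed set is nonempty, which is $\Pi^0_1$ by compactness. Hence implication is in $\Pi^0_2$.

For the lower bound, define the groups
$$\Gamma_e=\langle a,b,c\mid a^{-n}ca^n=b^{-n}cb^n\text{ for all natural numbers }n\le|W_e|\rangle.$$
Their free product is recursively presented. By the two-generator embedding theorem and Higman's embedding theorem [15, Theorems IV.3.1 and IV.7.1], it embeds in a finitely presented group $G$. Words for the images of the generators $a,b,c$ of $\Gamma_e$ can be computed from $e$.

Take the diagram of a measure-preserving action of $G$ on $X$. Add arrows $u,u'\colon X\to B$ and $k\colon X\to B'$, with the equations
$$ka=k,\qquad yb=yc=y,\qquad yac=ya^2\qquad(y\in\{u,u'\}).$$
To its translation, add the MIs $x_ux_{ua}\approx x_ux_{u'a}$ and $x_{u'}x_{ua}\approx x_{u'}x_{u'a}$. We claim that $x_kx_u\approx x_kx_{u'}$ follows iff $W_e$ is infinite.

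Suppose that $W_e$ is infinite. For a Borel set $Q\subseteq B$, let $\phi=\mathbf 1_Qu-\mathbf 1_Qu'\in L^2(X)$. The two MIs give $\langle\phi,\phi a\rangle=0$. The element $c_n=a^{-n}ca^n=b^{-n}cb^n$ satisfies $\phi c_n=\phi$ and $\phi a^{n+1}c_n=\phi a^{n+2}$. Hence
$$\langle\phi,\phi a^{n+1}\rangle=\langle\phi,\phi a^{n+2}\rangle\qquad\text{for all }n\ge0,$$
and the functions $\phi a^n$ are pairwise orthogonal. For any bounded Borel function $\psi$ of $k$, the number $\langle\psi,\phi a^n\rangle$ does not depend on $n$. By Bessel's inequality it is zero. Thus $(k,u)$ and $(k,u')$ have the same law.

Suppose that $W_e$ is finite, and put $N=|W_e|+3$. Let $a$, $b$, and $c$ be the cycles $(0\;1\cdots N{-}1)$, $(1\;2\cdots N{-}1)$, and $(1\;2)$. For $n\le|W_e|$, both $a^{-n}ca^n$ and $b^{-n}cb^n$ equal $(n{+}1\;\,n{+}2)$. So $\Gamma_e$ acts on the uniform space $X_0=(\{0,1\}^2)^{\mathbb Z/N}$ by permuting coordinates, as in Section 4.2.

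Let $u,u'$ be the two bits at coordinate $0$, and let $k$ be the sum of all first bits. The added equations and MIs hold, but
$$\Pr(k=0,\,u=1)=0<\Pr(k=0,\,u'=1).$$

It remains to pass to $G$ by co-induction. Let $X$ consist of the maps $\theta\colon G\to X_0$ with $\theta(\gamma g)=\gamma\theta(g)$ for all $\gamma\in\Gamma_e$. Choose the values on coset representatives independently and uniformly. The action $(h\theta)(g)=\theta(gh)$ of $G$ preserves this measure. The map $\theta\mapsto\theta(1)$ preserves measure and commutes with $\Gamma_e$. Composing $u$, $u'$, and $k$ with it gives a countermodel. ∎

In particular, the simulation of Theorem 5.2 fails for MI conclusions, because it would make a $\Pi^0_2$-complete problem recursively enumerable.

## 6 Conclusion

We have located discrete and unrestricted implication for FDs and MIs for every choice of arities. Hirvonen's axioms for FDs and unary MIs remain sound and complete over countable supports, but allowing binary MIs takes the problem from polynomial time to $\Pi^1_1$-completeness. Over arbitrary distributions the same happens once one binary FD is present. We end with two questions.

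1. The finite spaces in Lemma 4.6 may grow much faster than their weights decrease. What is the complexity of FD+MI implication over discrete teams of finite entropy?
2. Is there a natural calculus, with an infinitary rule, for unrestricted implication from UFDs and MIs? The proof of Theorem 5.3 suggests a rule that infers an MI from all of its approximate versions.
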